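# Time-Varying g-Regret: Multi-Scale Lower Bounds and the Price of Not Knowing g

Claude

*Autonomous unpublished manuscript*

## Abstract

The *$g$-regret* of Mussi and Metelli (2025) charges a bandit algorithm $g(\Delta_{I_t})$ at round $t$, where $\Delta_{I_t}$ is the sub-optimality gap of the arm played. They show that an algorithm which ignores $g$ is minimax optimal for all monomials $g$, and they propose to study functions $g_t$ that vary with the round. We investigate how far their conclusion extends, for $K$ arms with means in $[0,1]$ and $\sigma^2$-subgaussian noise, $\sigma\ge1$. We first prove a minimax lower bound for every sequence of non-decreasing functions. It factorizes $K$ over several scales of gaps, and it can exceed the single-scale bound by a factor of order $\log K$. We then give one anytime algorithm that knows nothing about the sequence and matches this bound whenever the $g_t$ have growth exponent $\alpha<2$, up to a factor depending only on $\alpha$. This covers all concave functions. Finally, we show that the exponent $2$ is a true limit. For $g_t(x)=w_tx^\alpha$ with $\alpha\ge2$ and horizon $T\ge(\sigma^2K)^2$, not knowing the weights $w_t$ costs a factor of order exactly $(\log T)^{\alpha/2}$.

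## 1. Introduction

In a stochastic *multi-armed bandit* (MAB, Lattimore and Szepesvári, 2020), an agent picks at each round $t$ an arm $I_t\in[\![K]\!]:=\{1,\dots,K\}$ and observes a noisy reward with mean $\mu_{I_t}$. The *regret* adds up the gaps $\Delta_i:=\max_a\mu_a-\mu_i$ of the arms played. Mussi and Metelli (2025) replace each gap by a perceived loss $g(\Delta_i)$. For $g(x)=x^\alpha$ and large $T$, they prove that the minimax $g$-regret has order

$$\sigma^\alpha K^{\alpha/2}T^{1-\alpha/2}\quad(\alpha<2),\qquad\qquad \sigma^2K\log\frac{T}{\sigma^2K}\quad(\alpha\ge2),\tag{1}$$

and that `MOSS` (Audibert and Bubeck, 2009) attains it without being told $\alpha$. They leave open the case in which the perception changes over time, so that the agent suffers $g_t(\Delta_{I_t})$.

With a fixed monomial, the worst instance has gaps of a single size. With a time-varying perception, an instance can try to be hard at many times, using a different size of gap for each.

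**Example 1.** *Let $g_t(x)=x/\sqrt t$. At each round $t\ge\sigma^2K$, some instance forces an expected gap of order $\sigma\sqrt{K/t}$. Adding up these rates suggests a regret of order $\sigma\sqrt K\log T$. We show that the minimax regret is $\mathcal O(\sigma\sqrt K)$ for all $T$, so the scales do not add up. For other concave sequences, about $\log K$ of them do.*

**Original Contributions.** We work with means in $[0,1]$, a known $\sigma\ge1$, and non-decreasing functions $g_t$ that vanish at $0$.

- In Section 2, we define a complexity index $\Psi$. It is the best value obtained by assigning integers $k_r\ge2$ to gap sizes $x_r$ under the constraint $\prod_rk_r\le K$.
- In Section 3, we prove that the minimax regret is at least $\Psi/(4e)$ (Theorem 1), and we compare $\Psi$ with its single-scale version (Proposition 2). We then present `Funnel`, an algorithm that knows only $K$ and $\sigma$. Its regret is $\mathcal O(\Psi/(2-\alpha)^3)$ for every sequence with growth exponent $\alpha<2$ (Theorem 3).
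- In Section 4, for each $\alpha\ge2$, we exhibit two sequences $w_tx^\alpha$ for which no algorithm is simultaneously minimax optimal up to constants (Theorem 4). For $T\ge(\sigma^2K)^2$, the unavoidable factor $(\log T)^{\alpha/2}$ is also sufficient for all weights (Theorem 5).

Appendices A and B contain the full proofs. Appendix C states the known results that they use.

## 2. The Time-Varying g-Regret

### 2.1 Definition and Assumptions

Fix $K\ge2$ and $\sigma\ge1$. In an instance $\boldsymbol\nu$, arm $i$ gives i.i.d. $\sigma^2$-subgaussian rewards with mean $\mu_i\in[0,1]$. This includes all rewards bounded in $[0,1]$. Algorithms may randomize.

**Definition 1.** *For a sequence $\mathbf g=(g_t)_{t\in[\![T]\!]}$ of functions $g_t:[0,1]\to[0,\infty)$, the $\mathbf g$-regret and its minimax value are*

$$\mathbb E_{\boldsymbol\nu}[R_{\mathbf g}(\mathfrak A,T)]:=\mathbb E_{\boldsymbol\nu}\Big[\sum_{t=1}^Tg_t(\Delta_{I_t})\Big],\qquad \mathcal R^*(\mathbf g):=\inf_{\mathfrak A}\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_{\mathbf g}(\mathfrak A,T)].$$

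The algorithms in the infimum know $T$ and the whole sequence $\mathbf g$.

**Assumption 1** (Monotonicity)**.** *Every $g_t$ is non-decreasing and $g_t(0)=0$.*

**Assumption 2** (Growth Exponent $\alpha$)**.** *For every $t$, $g_t(\lambda x)\le\lambda^\alpha g_t(x)$ whenever $\lambda\ge1$ and $0\le\lambda x\le1$.*

Neither assumption links different rounds. Concave functions fulfilling Assumption 1 have exponent $1$. The *weighted monomials* $g_t(x)=w_tx^\alpha$, with $w_t\ge0$, have exponent $\alpha$. For $\alpha=1$ they include the traditional regret, every discounted regret, and the simple regret.

### 2.2 The Complexity Index

Finding the best of $k$ alternatives separated by $x$ takes about $\sigma^2k/x^2$ rounds. The next definition combines several such problems.

**Definition 2.** *A* rung *is a pair $(x,k)$ with $x\in(0,1]$ and $k\in\{2,\dots,K\}$. It is* active *at round $t$ if $tx^2\le\sigma^2k$. The value of a finite family $S$ of rungs is*

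$$V(S):=\sum_{t=1}^T\max\{g_t(x):(x,k)\in S\text{ is active at }t\},$$

*where $\max\emptyset=0$. The family is a* ladder *if $\prod_{(x,k)\in S}k\le K$. We set*

$$\Psi:=\sup_{S\text{ ladder}}V(S),\qquad \Psi_1:=\sup_{x\in(0,1]}V(\{(x,K)\}).$$

## 3. Worst-Case Analysis

### 3.1 Minimax Lower Bound

**Theorem 1** (Multi-Scale Lower Bound)**.** *Under Assumption 1, $\mathcal R^*(\mathbf g)\ge\Psi/(4e)$. The bound already holds for Gaussian instances.*

*Proof Sketch.* See Appendix A.1. Given a ladder, we label the arms by the vectors in $\prod_r[\![k_r]\!]$ and hide one vector. The gap of an arm is $x_r$ when $r$ is its first wrong coordinate. Even an agent that is told all the other coordinates cannot reliably find coordinate $r$ while rung $r$ is active. □

**Proposition 2** (One Scale Versus Many)**.** *Let Assumption 1 hold.*

1. *We have $\Psi_1\le\Psi\le\lfloor\log_2K\rfloor\Psi_1$.*
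2. *For every $K$, there are a horizon $T$ and a sequence $\mathbf g$, concave in $x$ and non-increasing in $t$, with $\Psi\ge\frac13\lfloor\log_2K\rfloor\Psi_1>0$.*
3. *If $g_t(x)=w_tx^\alpha$ with $\alpha>0$, then $\Psi\le C_\alpha\Psi_1$ for a constant $C_\alpha$ depending only on $\alpha$, and*

$$\Psi_1=\max_{n\in[\![T]\!]}\ \min\Big\{1,\frac{\sigma^2K}{n}\Big\}^{\alpha/2}\sum_{t=1}^nw_t.\tag{2}$$

The proof is in Appendix A.1.

### 3.2 Worst-Case Upper Bound for `Funnel`

`Funnel` (Algorithm 1) restarts at random times, so that no round is singled out for exploration. Each run performs elimination on a randomly ordered list, which it also truncates. Truncation is cheap unless the number of good arms drops sharply from one scale to the next, and such drops multiply to at most $K$. Since truncation may lose the best arm, the subroutine `Scout` (Algorithm 2) provides a fallback.

Both routines divide all rewards by $\sigma$ and use

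$$H:=\lceil\log_3K\rceil,\qquad D:=\lceil\tfrac45\log_4K\rceil,\qquad j_0:=\lfloor\log_4K\rfloor+2.$$

"The first $m$ arms" of a list with fewer than $m$ arms means all of them.

**Algorithm 1** `Funnel`.

For each $j\ge j_0$, draw $\tau_j$ independently and uniformly from $\{4^{j-2},\dots,4^{j-1}-1\}$. Play any arm before round $\tau_{j_0}$. At round $\tau_j$, discard all data and start *run $j$*:

1. Set $n=4^j$ and $\varepsilon_h=2^{h-j}$. Draw a uniformly random order $\pi$ of the arms. For $h\ge j$, let $L_h$ be the first $3^h$ arms in $\pi$.
2. For each *level* $h=j,j-1,\dots,1$:
   - If $h=\min\{j,H\}$, first compute $(c,\underline\mu)\leftarrow$ `Scout`.
   - Pull each $i\in L_h$ exactly $160h/\varepsilon_h^2$ times. Let $\widehat\mu_i$ be the mean of these rewards.
   - Delete each $i$ with $\widehat\mu_i<\max_{a\in L_h}\widehat\mu_a-\varepsilon_h$. If $D\le h\le H$, also delete each $i$ with $\widehat\mu_i<\underline\mu-\varepsilon_h$.
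   - Let $L_{h-1}$ be the first $3^{h-1}$ remaining arms of $L_h$, in the order $\pi$.
3. At *level $0$*, keep playing the arm in $L_0$, or arm $c$ if $L_0$ is empty.

**Algorithm 2** `Scout`.

Set $b=n/K$, $\gamma=b^{-1/2}$, $\eta=K^{2/5}/\sqrt n$ and $M=\lceil6\log(K)/\eta^2\rceil$. Use fresh samples, and call an arm *finished* once it has $M$ of them. With $s$ samples, arm $i$ has the `MOSS` index $U_{i,s}=\widehat\mu_{i,s}+\sqrt{4\log^+(b/s)/s}$, where $\log^+z=\log\max\{1,z\}$ and $U_{i,0}=+\infty$.

1. Form a set $P$ by including each of the $K$ arms independently with probability $K^{-1/2}$.
2. Pull each arm of $P\cap L_{H+2}$ until it is finished. Let $\theta$ be the largest of their empirical means, or $-\infty$ if there are none.
3. Let $\theta^+$ always denote the largest empirical mean of a finished arm, or $-\infty$ if there is none. While some unfinished arm of $L_H$ has index above $(\theta+\theta^+)/2+2\gamma$, pull the unfinished arm of $L_H$ with the largest index.
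4. Return a finished arm $c$ with empirical mean $\theta^+$, and $\underline\mu=\theta^+-\eta$.

**Theorem 3** (Upper Bound for `Funnel`)**.** *There is a universal constant $C$ such that, for every $T$, every $\alpha\in[0,2)$, and every $\mathbf g$ fulfilling Assumptions 1 and 2,*

$$\frac{\Psi}{4e}\le\mathcal R^*(\mathbf g)\le\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_{\mathbf g}(\texttt{Funnel},T)]\le\frac{C}{(2-\alpha)^3}\,\Psi .$$

*Proof Sketch.* See Appendix A.2. We charge all pulls to random families of rungs, which we then split into ladders. The arm of rank $i$ reaches level $h$ with probability $\mathcal O(3^h/i)$, unless the list has lost all its good arms. The resulting harmonic sum, of order $\log K$, matches the budget $\sum_r\log k_r\le\log K$ of a ladder. The scales at which the list loses all its good arms form a set of expected size $\mathcal O(\log K)$, and `Scout` limits the loss there. □

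With unit weights, Equation (2) and Theorem 3 recover the first rate in Equation (1) for $\alpha\in(0,2)$. With $\alpha=1$ and $w_t=t^{-1/2}$, Equation (2) gives $\Psi_1\le2\sigma\sqrt K$. So, on every instance, `Funnel` satisfies the bound announced in Example 1:

$$\sum_{t=1}^\infty\frac{\mathbb E_{\boldsymbol\nu}[\Delta_{I_t}]}{\sqrt t}=\mathcal O(\sigma\sqrt K).$$

**Remark 1** (Could `UCB1` or `MOSS` be used instead?)**.** *No deterministic algorithm has the guarantee of Theorem 3. Take $K=2$ and $\sigma=\alpha=1$, and suppose that such an algorithm is within a factor $\rho$ of minimax for all weights. Putting all the weight on round $t$ gives $\mathbb E[\Delta_{I_t}]\le C'\rho/\sqrt t$, with $C'$ universal. With constant rewards $1/2$ and $0$, arm 2 is therefore not played after round $t_0=4C'^2\rho^2$. If $t_0<T$, make arm 2 Bernoulli with mean $3/4$. The history is unchanged with probability at least $4^{-t_0}$, so $4^{-t_0-1}\le C'\rho/\sqrt T$. In either case, $\rho=\Omega(\sqrt{\log T})$.*

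## 4. The Price of Not Knowing g

We now show that the restriction $\alpha<2$ is necessary, already for weighted monomials. Define

$$\mathrm{Price}_\alpha:=\inf_{\mathfrak A}\ \sup_{w\ne0}\ \frac{\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_{\mathbf g}(\mathfrak A,T)]}{\mathcal R^*(\mathbf g)},\qquad g_t(x)=w_tx^\alpha,$$

where $\mathfrak A$ may know $K$, $\sigma$, $T$ and $\alpha$. The positive constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$.

### 4.1 Lower Bound

**Theorem 4** (Two Incompatible Sequences)**.** *Let $\alpha\ge2$ and $T\ge\sigma^2K$. Let $g_t^{\rm odd}(x)=t^{\alpha/2-1}x^\alpha$ for odd $t$ and $g_t^{\rm odd}=0$ for even $t$. Define $\mathbf g^{\rm even}$ by exchanging the parities. Each of the two sequences has $\mathcal R^*(\mathbf g)\le C_\alpha(\sigma^2K)^{\alpha/2}$. However, for every algorithm $\mathfrak A$, one of the two satisfies*

$$\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_{\mathbf g}(\mathfrak A,T)]\ge c_\alpha\Big(\sigma^2K\log\frac{T}{\sigma^2K}\Big)^{\alpha/2}.$$

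*Proof Sketch.* See Appendix B.1. An agent that knows the parity explores for free in half of the rounds, where it runs several copies of `Funnel` and keeps their best suggestion. For the sum of the two sequences no round is free, and a change of measure forces logarithmic exploration. □

### 4.2 Upper Bound

**Theorem 5** (Matching Upper Bound)**.** *Let $\alpha\ge2$ and $T\ge\sigma^2K$. There is an algorithm, depending on $\alpha$ and $T$ but not on the weights, whose regret is at most $C_\alpha(\log T)^{\alpha/2}\Psi_1$ for all sequences $g_t(x)=w_tx^\alpha$ and all instances.*

*Proof Sketch.* See Appendix B.2. We use phased elimination and shuffle the pulls within each phase. □

For $T\ge(\sigma^2K)^2$, Theorems 1, 3, 4 and 5 give, with constants depending only on $\alpha$,

$$\mathrm{Price}_\alpha=\begin{cases}\Theta(1)&\text{if }0<\alpha<2,\\ \Theta\big((\log T)^{\alpha/2}\big)&\text{if }\alpha\ge2.\end{cases}$$

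## 5. Related Works

**Transformed and Weighted Regret.** The closest work is Mussi and Metelli (2025). It treats a fixed function $g$, as does the lenient regret of Merlis and Mannor (2021). General discount sequences are classical in Bayesian bandits (Berry and Fristedt, 1985), and Wu et al. (2018) study weights that the agent observes. We know of no earlier minimax characterization for time-varying transformations.

**Per-Round and Refined Guarantees.** Liu et al. (2024) bound the gap at every round with high probability, and show that optimistic algorithms miss the optimal rate. Sukenik and Merlis (2026) study a related criterion in expectation, for which randomization is necessary. Remark 1 is in the same spirit. Lattimore (2016, 2018) proves bounds on the traditional regret that adapt to an effective number of arms. As Example 1 shows, even the optimal worst-case bound for each round does not yield Theorem 3.

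**Elimination and Subsampling.** `Funnel` combines known devices: elimination (Even-Dar et al., 2006; Auer and Ortner, 2010), geometrically shrinking lists (Karnin et al., 2013), and subsampling of arms (Zhu and Nowak, 2020; Zhao et al., 2023). Pairing a random subsample with a search for a rare best arm appears in Hassidim et al. (2020). Full adaptation to the number of optimal arms is impossible (Zhu and Nowak, 2020; Ji et al., 2026). We do not need it, because a rung uses only $\log k$ of the budget of a ladder.

**Lower-Bound Techniques.** Each rung in Theorem 1 uses the argument of Auer et al. (1995), in the form given by Garivier et al. (2019). Nested hard instances are known from bandits in metric spaces (Kleinberg et al., 2008). Our contribution is to show that nesting under a product constraint characterizes the $K$-armed problem for $\alpha<2$. Theorem 4 is related to the conflict between cumulative and simple regret (Bubeck et al., 2011), and its change of measure follows Mussi and Metelli (2025, Theorem 4).

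## 6. Discussion and Conclusions

The finding that an agent need not know $g$ survives arbitrary variation in time when the growth exponent is below $2$, although it requires a randomized algorithm. It fails from exponent $2$ on. Table 1 collects the results.

| Sequence | Minimax regret | Price of not knowing $\mathbf g$ |
|---|---|---|
| Assumption 1 | $\Omega(\Psi)$ | unbounded |
| Assumptions 1 and 2, $\alpha<2$ | $\Theta(\Psi)$ | $\Theta(1)$ |
| $w_tx^\alpha$, $0<\alpha<2$ | $\Theta(\Psi_1)$ | $\Theta(1)$ |
| $w_tx^\alpha$, $\alpha\ge2$, $T\ge(\sigma^2K)^2$ | between $\Psi_1$ and $(\log T)^{\alpha/2}\Psi_1$ | $\Theta((\log T)^{\alpha/2})$ |

Table 1: Results for $\sigma\ge1$, up to factors depending only on $\alpha$.

We have not optimized the constants, and `Funnel` is meant to establish tightness rather than to be used in practice. The exact minimax rate for a known sequence with exponent $\alpha\ge2$ remains open, as does the regime $\sigma\to0$.

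## Appendix A. Proofs for Section 3

### A.1 Lower Bounds

**Proof of Theorem 1.** Fix an algorithm and a ladder $S=\{(x_r,k_r)\}_{r\in[\![B]\!]}$ with $x_1\ge\dots\ge x_B$. Identify $\prod_rk_r$ of the arms with $\Theta:=\prod_r[\![k_r]\!]$, and give the other arms mean $0$. For $\vartheta\in\Theta$, define a Gaussian instance $\boldsymbol\nu_\vartheta$ with variance $\sigma^2$ as follows. Arm $\vartheta$ has mean $1$. An arm $a\in\Theta\setminus\{\vartheta\}$ has mean $1-x_r$, where $r$ is the first coordinate with $a_r\ne\vartheta_r$.

Fix $r$ and a round $t$ at which rung $r$ is active. Fix all coordinates of $\vartheta$ except the $r$-th. For $z\in[\![k_r]\!]$, let $\mathbb P_z$ be the law of the first $t$ rounds when $\vartheta_r=z$. Let $A_z$ be the set of arms that agree with this $\vartheta$ in the first $r$ coordinates. The sets $A_z$ are disjoint, and under $\mathbb P_z$ every arm outside $A_z$ has gap at least $x_r$.

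These $k_r$ instances agree outside $\bigcup_zA_z$. Let $\mathbb P_0$ correspond to the instance that agrees with them there and has mean $1-x_r$ on $\bigcup_zA_z$. It differs from instance $z$ only on $A_z$, and by at most $x_r$. Lemma 6 gives

$$\frac1{k_r}\sum_zD_{\rm KL}(\mathbb P_0\|\mathbb P_z)\le\frac{tx_r^2}{2\sigma^2k_r}\le\frac12 .$$

Let $p$ and $q$ be the averages over $z$ of $\mathbb P_0(I_t\in A_z)$ and $\mathbb P_z(I_t\in A_z)$. Then $p\le1/2$. Data processing and joint convexity give $\mathrm{kl}(p,q)\le1/2$, where $\mathrm{kl}$ is the Bernoulli divergence. If $q>1/2$, then

$$-\tfrac12\log\big(4q(1-q)\big)=\mathrm{kl}(\tfrac12,q)\le\mathrm{kl}(p,q)\le\tfrac12 .$$

Hence $1-q\ge1/(4e)$ in all cases.

Now draw $\vartheta$ uniformly from $\Theta$. We have shown that $\mathbb P(\Delta_{I_t}\ge x_r)\ge1/(4e)$ whenever rung $r$ is active at $t$. By Assumption 1, the average regret is at least $V(S)/(4e)$. Taking the supremum over $S$ completes the proof. □

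**Proof of Proposition 2.** Let $B=\lfloor\log_2K\rfloor$.

*Part 1.* A single rung is a ladder. A ladder has at most $B$ rungs, each has value at most $\Psi_1$, and $V$ is subadditive.

*Part 2.* For $r\in[\![B]\!]$, let $t_r=\lceil\sigma^2\rceil K^{4r}$ and $x_r=\sigma/\sqrt{t_r}$. Set $t_0=0$, $T=t_B$ and

$$g_t(x)=\sum_{r:\,t\le t_r}\frac1{t_r}\min\Big\{1,\frac x{x_r}\Big\}.$$

The ladder $\{(x_r,2)\}_r$ has value at least $\sum_r(t_r-t_{r-1})/t_r\ge15B/16$. For a single rung $(x,K)$, the numbers $z_r=x/x_r$ grow geometrically with ratio $K^2$. Splitting the sum according to whether $z_r\le1$, its value is at most

$$\sum_r\min\{1,K/z_r^2\}\min\{1,z_r\}\le\frac1{1-K^{-2}}+1+\frac K{K^4-1}<\frac52 .$$

*Part 3.* The largest $x$ for which $(x,K)$ is active at round $n$ is $\min\{1,\sigma^2K/n\}^{1/2}$. This gives Equation (2).

Consider a ladder with $m$ rungs, so that each has $k\le2^{1-m}K$. The rounds $t\le\sigma^2K$ contribute at most $\Psi_1$ in total. A rung whose last active round in $[\![T]\!]$ is $n>\sigma^2K$ has value at most $(\sigma^2k/n)^{\alpha/2}\sum_{t\le n}w_t\le(k/K)^{\alpha/2}\Psi_1$. Hence $\Psi\le\big(1+\max_{m\ge1}m2^{(1-m)\alpha/2}\big)\Psi_1$. □

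### A.2 Upper Bound

We prove the last inequality of Theorem 3. We write $\lesssim$ for an inequality up to a universal constant.

**Normalization.** Extend $g_t$ by $g_t(x)=g_t(1)$ for $x>1$. Both assumptions then hold on $[0,\infty)$, and allowing rungs with any $x\ge0$ leaves $\Psi$ unchanged. Dividing the rewards by $\sigma$ and replacing $g_t$ by $g_t(\sigma\,\cdot)$, we may assume $\sigma=1$. The means stay in $[0,1]$. We label the arms so that $0=\Delta_1\le\dots\le\Delta_K$.

#### Reduction to single runs

Run $j$ takes place within the block of rounds $[4^{j-2},4^j)$. Let $G_j$ be the sum of the functions $g_t$, $t\le T$, over this block. Sums over $j$ range over the finitely many $j\ge j_0$ whose block meets $[\![T]\!]$.

Let $N_{j,i}$ be the number of pulls of arm $i$ in the first $4^j$ steps of an uninterrupted run $j$. The time $\tau_j$ is independent of this run and uniform on $3\cdot4^{j-2}$ values. So run $j$ plays $i$ at a given round with probability at most $\frac{16}3\,4^{-j}\mathbb E[N_{j,i}]$.

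The rounds before $\tau_{j_0}\le4K$ cost at most $2^\alpha V(\{(1/2,K)\})\le4\Psi$. It therefore suffices to prove

$$\sum_j\sum_i4^{-j}\,\mathbb E[N_{j,i}]\,G_j(\Delta_i)\lesssim(2-\alpha)^{-3}\Psi.\tag{3}$$

#### Charging losses to ladders

For a family $S$ of rungs, let $\mathrm{cost}(S):=\sum_{(x,k)\in S}\log k/\log K$.

**Lemma 1.** *Let $\rho\ge1$ and $y_j\ge0$. Suppose that for each $j$ with $y_j>0$ there is $(x,k)\in S$ with $y_j\le x$ and $4^jx^2\le\rho k$. Then*

$$\sum_jG_j(y_j)\le2\rho^{\alpha/2}\big(1+2\,\mathrm{cost}(S)\big)\Psi .$$

*Proof.* Let $S'=\{(x/\sqrt\rho,k):(x,k)\in S\}$. The rung of $S'$ associated with $j$ is active throughout block $j$, and $g_t(y_j)\le\rho^{\alpha/2}g_t(x/\sqrt\rho)$. Each round lies in at most two blocks, so the sum is at most $2\rho^{\alpha/2}V(S')$.

Go through $S'$ in any order, starting a new ladder whenever the next rung does not fit in the current one. Two consecutive ladders have total cost above $1$, so there are at most $1+2\,\mathrm{cost}(S)$ of them. Subadditivity of $V$ gives the claim. □

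Applied to the single rung $(x,K)$, the lemma gives, for all $x\ge0$ and $\rho\ge1$,

$$\sum_{j:\,4^jx^2\le\rho K}G_j(x)\lesssim\rho^{\alpha/2}\Psi.\tag{4}$$

Let $\varphi(z):=(1+\log^+z)/(1+z)$. Then $\varphi\le1$ on $[0,1]$, and $\varphi\le(1+r)2^{1-r}$ on $(2^{r-1},2^r]$ for $r\ge1$. Summing Equation (4) over $\rho=2^r$ yields

$$\sum_j\varphi(4^jx^2/K)\,G_j(x)\lesssim(2-\alpha)^{-2}\Psi.\tag{5}$$

The next lemma is a fractional version of Lemma 1, obtained by standard randomized rounding.

**Lemma 2.** *Let $\rho\ge1$, $m>0$ and $k\in\{2,\dots,K\}$. Let $p_{j,i}\in[0,\lambda_i]$ satisfy $\sum_ip_{j,i}\le m$ for each $j$, and $p_{j,i}=0$ unless $4^j\Delta_i^2\le\rho k$. Then*

$$\sum_{j,i}p_{j,i}G_j(\Delta_i)\le8\rho^{\alpha/2}\Big(m+\frac{\log k}{\log K}\sum_i\lambda_i\Big)\Psi .$$

*Proof.* Let $\xi_i$ be independent and uniform on $[0,2m]$. Set $S=\{(\Delta_i,k):\xi_i<\lambda_i\}$ and $y_j=\max\{\Delta_i:\xi_i<p_{j,i}\}$. Then $\mathbb E[\mathrm{cost}(S)]\le\frac{\log k}{\log K}\sum_i\lambda_i/(2m)$.

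For fixed $j$, arm $i$ is the only arm $a$ with $\xi_a<p_{j,a}$ with probability at least $p_{j,i}/(4m)$. So $\sum_ip_{j,i}G_j(\Delta_i)\le4m\,\mathbb E[G_j(y_j)]$. Apply Lemma 1 and take expectations. □

#### Basic properties of a run

Fix $j$. Note that $b>1$, $1\le D\le\min\{j,H\}$ and $\eta\le\min\{\gamma,\varepsilon_D\}$.

The *stages* of the run are its levels and the call to `Scout`. We draw in advance an independent table of rewards for each stage.

- Level $h\ge1$ is *accurate* if $|\widehat\mu_i-\mu_i|\le\varepsilon_h/4$ for all $i\in L_h$. Given the past, this fails with probability at most $2\cdot3^he^{-5h}\le16^{-h}$. Level $0$ is always accurate.
- `Scout` is *accurate* if $|\widehat\mu_{i,M}-\mu_i|\le\eta$ in its table for all $i\in[\![K]\!]$. This fails with probability at most $2K^{-2}$. When it holds, $\mu_c-2\eta\le\underline\mu\le\mu_c$.

Let $\mathcal C_h$ be the event that all stages before level $h$ are accurate. For $1\le h\le j$, the deletion rule gives the following on $\mathcal C_{h-1}$.

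- **(F1)** No arm with $\Delta_i\le\varepsilon_h/2$ is deleted at level $h$. It may still be lost by truncation.
- **(F2)** Every $i\in L_{h-1}$ has $\Delta_i\le\min_{a\in L_h}\Delta_a+3\varepsilon_h/2$.
- **(F3)** If $D\le h\le H$, every $i\in L_{h-1}$ has $\Delta_i\le\Delta_c+2\eta+5\varepsilon_h/4$.
- **(F4)** If $L_h\ne\emptyset$ and $L_{h-1}=\emptyset$, then $\Delta_c\le\min_{a\in L_h}\Delta_a$.

For (F4), note that the empirically best arm can be deleted only by the comparison with $\underline\mu$.

No list $L_h$ with $h\ge H$ is truncated, and $\varepsilon_h\ge1$ for $h\ge j$. So (F1) and (F2) also give:

- **(F5)** If $h\ge H$ and all levels above $h$ are accurate, then $\{i:\Delta_i\le\varepsilon_h\}\subseteq L_h\subseteq\{i:\Delta_i\le4\varepsilon_h\}$.

Finally, $\log_34<1.27$, so $4^j(16\varepsilon_H)^2\le1024K^{1.27}$. By Equation (4), every arm $i$ satisfies

$$\sum_{j:\,\Delta_i\le16\varepsilon_H}G_j(\Delta_i)\lesssim K^{0.27}\Psi,\tag{6}$$

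where $\varepsilon_H=2^{H-j}$ depends on $j$.

#### Analysis of `Scout`

Let $X:=\min_{i\in P}\Delta_i$, with $X=\infty$ if $P$ is empty. The law of $X$ does not depend on $j$. Define

$$F:=\Big\{\min_{1\le s\le M}U_{1,s}\le\mu_1-X/4+4\gamma\Big\}.$$

This event does not occur when $X=\infty$, and we set $X\mathbb 1_F=0$ outside $F$. For $X\ge32\gamma$ we have $X/4-4\gamma\ge X/8$ and can apply Lemma 5. For smaller $X$ we use the trivial bound. Together they give

$$\mathbb P(F\mid X)\lesssim\frac1{1+bX^2}.\tag{7}$$

**Lemma 3.** *Let $\mathcal S$ be the event that `Scout` and all earlier stages are accurate. On $\mathcal S$, we have $\Delta_c\le2\eta+4X\mathbb 1_F$. The pulls made by `Scout` on $\mathcal S$ contribute $\lesssim(2-\alpha)^{-2}\Psi$ to Equation (3).*

*Proof.* Work on $\mathcal S$. By (F5), arm $1$ is in $L_H$, and all gaps in $L_H$ are at most $4\varepsilon_H$. Also, $L_{H+2}$ contains every arm with gap at most $4\varepsilon_H$, and all its gaps are at most $16\varepsilon_H$.

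*The returned arm.* We have $\theta\le\mu_1-X+\eta$ and $\theta^+\le\mu_1+\eta$. The threshold in step 3 is thus at most $\mu_1-X/2+3\gamma$. Outside $F$, the index of arm $1$ stays above this value, so arm $1$ finishes and $\Delta_c\le2\eta$.

On $F$ there are two cases. If $X\le4\varepsilon_H$, the best arm of $P$ is finished, so $\Delta_c\le X+2\eta$. Otherwise $\Delta_c\le16\varepsilon_H\le4X$.

*Privileged arms.* Call $i$ *privileged* if $i\in P$ or $\Delta_i<X$. This has probability at most $K^{-1/2}+(1-K^{-1/2})^i$, and these bounds sum to at most $2\sqrt K$. Such an arm is pulled at most $M$ times, and only if $\Delta_i\le16\varepsilon_H$. Since $M/n\lesssim K^{-4/5}\log K$, Equation (6) bounds the contribution of these arms by a constant times

$$K^{0.5-0.8+0.27}\log(K)\,\Psi\lesssim\Psi .$$

*Other arms.* For $y\in[\gamma,3/2]$, let $\kappa_i(y):=\min\{s\ge1:U_{i,s}\le\mu_i+y\}$. For $s\ge s_0:=16(1+\log(by^2))/y^2$, the exploration bonus is at most $y/2$. Hence

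$$\mathbb E[\kappa_i(y)]\le1+s_0+\sum_{s\ge1}e^{-sy^2/8}\lesssim b\,\varphi(by^2).$$

Let $i\ne1$ be a non-privileged arm that is pulled. Then $i\in L_H$ and $X\le\Delta_i\le4\varepsilon_H$, so $\theta\ge\mu_1-X-\eta$. At each of its pulls, its index exceeds

$$\theta+2\gamma\ge\mu_i+(\Delta_i-X)+\gamma .$$

Outside $F$, its index also exceeds $\mu_1-X/2+\gamma\ge\mu_i+\Delta_i/2+\gamma$. Indeed, while arm $1$ is unfinished, the pulled index is at least that of arm $1$. Afterwards, $\theta^+\ge\mu_1-\eta$ and the threshold itself is large enough.

So arm $i$ is pulled at most $\kappa_i(\Delta_i/2+\gamma)$ times, except on $F\cap\{X>\Delta_i/2\}$, where it is pulled at most $\kappa_i(\gamma)$ times. This event is independent of the table of arm $i$, and Equation (7) bounds its probability. Since $\gamma\le1$ and $b\gamma^2=1$, the expected number of these pulls is at most

$$\mathbb E[\kappa_i(\Delta_i/2+\gamma)]+\mathbb P(F,\,X>\Delta_i/2)\,\mathbb E[\kappa_i(\gamma)]\lesssim b\,\varphi(b\Delta_i^2).$$

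Dividing by $n$ gives $K^{-1}\varphi(4^j\Delta_i^2/K)$. Apply Equation (5) and sum over the $K$ arms. □

#### Runs that lose all good arms

We say that run $j$ *starves* if, for some $h\in\{0,\dots,j\}$, the event $\mathcal C_h$ holds and $L_h$ contains no arm with gap at most $\varepsilon_h/2$. Let $\omega$ be the largest such $h$.

By (F5), $\omega<H$. So `Scout` precedes level $\omega$, and $\mathcal S$ holds. By the maximality of $\omega$, (F2), and $\varepsilon_j=1$,

$$\Delta_i\le4\varepsilon_u\quad\text{for all }i\in L_u\text{ and }\omega\le u\le j.\tag{8}$$

**Lemma 4.** *Let $Y_j=16\varepsilon_{\min\{\omega,D\}}$ if run $j$ starves, and $Y_j=0$ otherwise. Then $\sum_j\mathbb E[G_j(Y_j)]\lesssim\Psi$.*

*Proof.* Each expectation involves a single run, so we may assume that all runs use the same order $\pi$.

*Step 1: starvation is visible in $\pi$.* For $0\le u\le j$, let $E_{j,u}$ be the event that at least $3^u$ arms with gap at most $2^{u+2-j}$ come before all arms with gap at most $2^{-j-1}$.

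Suppose run $j$ starves. Let $a$ be the first arm in $\pi$ with $\Delta_a\le2^{-j-1}$. It is not in $L_\omega$, and by (F1) it is not deleted at a level above $\omega$. So it is lost by truncation when some $L_u$ with $\omega\le u\le j$ is formed. The $3^u$ arms of $L_u$ precede $a$, and Equation (8) shows that $E_{j,u}$ holds.

*Step 2: few scales are affected.* Let $J_{j,u}:=\{j-u-2,\dots,j\}$. Let $Z$ be the union of the intervals $J_{j,u}$ for which $E_{j,u}$ holds. We claim that $\mathbb E|Z|\lesssim\log K$.

For $v\in\mathbb Z$, let $r_v:=\log|\{i:\Delta_i\le2^{-v}\}|$. This sequence is non-increasing and lies in $[0,\log K]$. Put

$$d_{j,u}:=r_{j-u-2}-r_{j+1}=\sum_{v\in J_{j,u}}(r_v-r_{v+1}).$$

Among the arms with gap at most $2^{u+2-j}$, a fraction $e^{-d_{j,u}}$ has gap at most $2^{-j-1}$. Hence $\mathbb P(E_{j,u})\le(1-e^{-d_{j,u}})^{3^u}$.

Consider first the intervals with $d_{j,u}\ge(u+1)/2$. They satisfy $|J_{j,u}|\le6d_{j,u}$. A minimal subfamily with the same union covers each integer at most twice. So their union has size at most $12\log K$.

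For the other intervals,

$$\mathbb P(E_{j,u})\le d_{j,u}\exp\big(-(3^u-1)e^{-(u+1)/2}\big).$$

Since $\sum_jd_{j,u}\le(u+3)\log K$, their expected contribution to $|Z|$ is at most

$$\log K\sum_{u\ge0}(u+3)^2\exp\big(-(3^u-1)e^{-(u+1)/2}\big)\lesssim\log K .$$

*Step 3: covering $Z$ by rungs.* Let $q=\lceil\frac15\log_4K\rceil$. In each maximal interval of $Z$, of size $\ell$ say, mark the left endpoint and every $q$-th integer after it. For each mark $v$, put the rung $(2^{4-v},k)$ in a family $S$, with $k=\min\{K,4^\ell\}$. The rungs of this interval have

$$\sum\log k\le(1+\ell/q)\log k\le\ell\log4+\ell\log(K)/q\le6\ell\log4 .$$

By Step 2, $\mathbb E[\mathrm{cost}(S)]\lesssim1$.

If run $j$ starves, Step 1 shows that $v':=j-\min\{\omega,D\}$ and $j$ lie in the same maximal interval. Let $v$ be the last mark with $v\le v'$. Then $Y_j=2^{4-v'}\le2^{4-v}$ and $j-v\le\min\{\ell,D+q-1\}$. Since $4^{D+q-1}\le4K$, we get $4^j(2^{4-v})^2\le1024k$. Lemma 1 with $\rho=1024$ completes the proof. □

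#### Proof of Equation (3)

Let $\mathcal X$ be the event that the first inaccurate stage exists and is either `Scout` or a level in $[D,H+2]$. We cover the first $n$ pulls of the run by four types.

**Type I: pulls by `Scout` on $\mathcal S$.** Lemma 3 bounds their contribution.

**Type II: on $\mathcal X$, the pulls from the first inaccurate stage on.** These arms lie in $L_{H+2}$, so their gaps are at most $16\varepsilon_H$ by (F5). Moreover,

$$\mathbb P(\mathcal X)\le2K^{-2}+\sum_{h\ge D}16^{-h}\le4K^{-8/5}.$$

Summing Equation (6) over the arms, their contribution is $\lesssim K^{-1.6+1+0.27}\Psi\le\Psi$.

**Type III: pulls of an arm $i$ for which there is a level $h$ such that $\mathcal C_h$ holds, $i\in L_h$, $\Delta_i\le8\varepsilon_h$, and either the pull is made at level $h$ or level $h$ is inaccurate.** Set

$$p^h_{j,i}:=\mathbb P(\mathcal C_h,\,i\in L_h)\,\mathbb 1\{\Delta_i\le8\varepsilon_h\}$$

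for $0\le h\le j$, and $p^h_{j,i}:=0$ for $h>j$. The contribution of these pulls is at most

$$\sum_{h\ge0}\big(160h\,4^{-h}+16^{-h}\big)Q_h,\qquad Q_h:=\sum_{j,i}p^h_{j,i}G_j(\Delta_i).$$

For $h=0$ the coefficient is $1$, which accounts for the at most $n$ pulls at level $0$.

Suppose $\mathcal C_h$ holds, $i\in L_h$ and $\Delta_i\le8\varepsilon_h=\varepsilon_{h+4}/2$. By (F1), none of the arms $1,\dots,i$ is deleted at a level above $h+3$. Truncation keeps a prefix, so those among them that precede $i$ in $\pi$ belong to $L_{h+3}$. Thus $i$ is among the first $3^{h+3}$ of the arms $1,\dots,i$ in $\pi$. It follows that

$$p^h_{j,i}\le\lambda_i:=\min\{1,3^{h+3}/i\},\qquad \sum_i\lambda_i\lesssim\min\{K,3^h\log K\}.$$

We also have $\sum_ip^h_{j,i}\le\min\{K,3^h\}$, and $p^h_{j,i}=0$ unless $4^j\Delta_i^2\le4^{h+3}$. We apply Lemma 2 in two ways.

- If $4^{h+3}\le K$, take $k=4^{h+3}$ and $\rho=1$. This gives $Q_h\lesssim(h+1)3^h\Psi$.
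- Otherwise $\log K\lesssim h+1$. Take $k=K$ and $\rho=4^{h+3}/K$. This gives

$$Q_h\lesssim(4^h/K)^{\alpha/2}\min\{K,(h+1)3^h\}\Psi\le4^{h\alpha/2}\big((h+1)3^h\big)^{1-\alpha/2}\Psi .$$

In both cases, $Q_h\lesssim(h+1)4^h(3/4)^{h(1-\alpha/2)}\Psi$. The contribution of Type III is therefore at most a constant times

$$\sum_{h\ge0}(h+1)^2(3/4)^{h(1-\alpha/2)}\,\Psi\lesssim(2-\alpha)^{-3}\Psi .$$

**Type IV: all remaining pulls.** We claim that if such a pull exists, then the run starves, and the gap $\Delta$ of the pulled arm satisfies

$$\Delta\le\min\{4\varepsilon_\omega,\ 2\Delta_c+4\varepsilon_D\}.\tag{9}$$

If the first inaccurate stage is a level $h\notin[D,H+2]$, then all later pulls are in $L_h$. For $h>H+2$, this holds because `Scout` uses only arms of $L_{H+2}\subseteq L_h$. For $h<D$, the list $L_h$ is non-empty and cannot become empty. Hence only two cases remain.

*Case (a): the arm is in $L_h$ for some level $h$ such that $\mathcal C_h$ holds and $\Delta>8\varepsilon_h$.* Then $h<j$, and (F2) shows that all gaps in $L_{h+1}$ exceed $\varepsilon_{h+1}/2$. So the run starves with $\omega\ge h+1$, and Equation (8) gives $\Delta\le4\varepsilon_\omega$. Applying (F3) at level $\max\{h+1,D\}$ gives

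$$\Delta\le\Delta_c+2\varepsilon_D+\tfrac54\max\{\Delta/4,\varepsilon_D\},$$

which implies $\Delta\le2\Delta_c+4\varepsilon_D$.

*Case (b): $\mathcal C_0$ holds, $L_0=\emptyset$, and the arm is $c$.* Let $L_h$ be the last non-empty list. All its arms are deleted, so by (F1) the run starves with $\omega\ge h$. Then (F4) and Equation (8) give $\Delta_c\le4\varepsilon_\omega$.

This proves Equation (9). By Lemma 3, $2\Delta_c+4\varepsilon_D\le8\varepsilon_D+8X\mathbb 1_F$, so $\Delta\le\max\{Y_j,16X\mathbb 1_F\}$. There are at most $n$ such pulls, so their contribution is at most

$$\sum_j\mathbb E[G_j(Y_j)]+16^\alpha\sum_j\mathbb E[G_j(X)\mathbb 1_F].$$

Lemma 4 bounds the first sum. For the second, condition on $X$, whose law does not depend on $j$. Equations (7) and (5) then bound it by a constant times $(2-\alpha)^{-2}\Psi$.

Adding the four types proves Equation (3), and with it Theorem 3. □

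## Appendix B. Proofs for Section 4

Throughout this appendix, $\beta:=\alpha/2\ge1$.

### B.1 Lower Bound

**Proof of Theorem 4.**

*No algorithm handles both sequences.* It suffices to prove the lower bound for their sum, whose weights are $t^{\beta-1}$. Any $m$ rounds have total weight at least $m^\beta/\beta$.

Let $\Lambda=\log(T/(\sigma^2K))$. Let $\boldsymbol\nu$ be Gaussian with variance $\sigma^2$ and means $(1/2,0,\dots,0)$, and let $N$ count the pulls of arms other than arm $1$. By Jensen's inequality, the regret on $\boldsymbol\nu$ is at least $2^{-\alpha}(\mathbb E_{\boldsymbol\nu}N)^\beta/\beta$. This is enough if $\mathbb E_{\boldsymbol\nu}N\ge\sigma^2K\Lambda/2$.

Otherwise, some arm $i\ne1$ is pulled at most $\sigma^2\Lambda$ times in expectation. Let $\boldsymbol\nu'$ be obtained by raising its mean to $1$. By Lemma 6,

$$\mathbb P_{\boldsymbol\nu}(N\ge T/2)+\mathbb P_{\boldsymbol\nu'}(N<T/2)\ge\tfrac12e^{-\Lambda/2}.$$

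On each of these events, at least $T/2$ rounds have gap at least $1/2$ in the respective instance. So one of the two regrets is at least $\frac14e^{-\Lambda/2}2^{-\alpha}(T/2)^\beta/\beta$. The claim follows from

$$T^\beta e^{-\Lambda/2}\ge(\sigma^2Ke^{\Lambda/2})^\beta\ge(\sigma^2K\Lambda)^\beta .$$

*Each sequence alone is easy.* Dividing the rewards by $\sigma$ divides the regret by $\sigma^\alpha$, so we may take $\sigma=1$. Call a round *free* if its weight is zero, and let $m=\lceil\alpha\rceil+1$.

Split the free rounds into consecutive epochs $j=0,1,\dots$ of $2m2^j$ rounds each. In epoch $j$, run $m$ independent copies of `Funnel` for $2^j$ steps each, and let $a_1,\dots,a_m$ be the arms they play last. Pull each $a_r$ another $2^j$ times, and let $J_j$ be the one with the largest mean over these new pulls. In the rounds that are not free, play the latest available $J_j$, or any arm if there is none.

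Arm $J_j$ is used only in rounds $t\le16m2^j$. So the regret is at most $C_\alpha\big(1+\sum_j2^{j\beta}\,\mathbb E[\Delta_{J_j}^\alpha]\big)$.

Let $e_j$ be the expected gap of `Funnel` at step $2^j$. Apply Theorem 3 and Proposition 2 with exponent $1$ and weights $w_t=\sqrt t\,\mathbb 1\{t\text{ is a power of }2\}$. Equation (2) gives $\Psi_1\le4\sqrt K$ for every horizon, so

$$\sum_j2^{j/2}e_j\lesssim\sqrt K .$$

Let $Y=\min_r\Delta_{a_r}$. By independence and Markov's inequality, $\mathbb P(Y>y)\le(e_j/y)^m$. Integrating gives $\mathbb E[Y^\alpha]\le(1+\alpha)e_j^\alpha$. Given the candidates, one with $\Delta_{a_r}>2Y$ is selected with probability at most $\exp(-2^j\Delta_{a_r}^2/16)$. Hence

$$\sum_j2^{j\beta}\,\mathbb E[\Delta_{J_j}^\alpha]\le2^\alpha(1+\alpha)\Big(\sum_j2^{j/2}e_j\Big)^\alpha+m\sum_i\sum_j(2^j\Delta_i^2)^\beta e^{-2^j\Delta_i^2/16}\le C_\alpha(K^\beta+K).$$

Since $\beta\ge1$, this is at most $2C_\alpha K^\beta$. □

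### B.2 Upper Bound

**Proof of Theorem 5.** Let $m=\lceil32(\beta+2)\sigma^2\log T\rceil$ and $A_1=[\![K]\!]$. In phase $\ell\ge1$, pull each arm of $A_\ell$ exactly $4^\ell m$ times, ordering all the pulls of the phase uniformly at random. Form $A_{\ell+1}$ by deleting the arms whose empirical mean in this phase is more than $2^{-\ell}$ below the largest.

Draw the reward tables of the first $T$ phases in advance. With probability at least $1-2KT\cdot T^{-\beta-2}\ge1-2T^{-\beta}$, every empirical mean in every such phase $\ell$ is within $2^{-\ell}/4$ of its expectation. By Equation (2), the opposite event costs at most $2T^{-\beta}\sum_tw_t\le2\Psi_1$.

Condition on accurate tables. The sets $A_\ell$ are then fixed, all gaps in $A_\ell$ are at most $2^{2-\ell}$, and $I_t$ is uniform on $A_\ell$ at each round of phase $\ell$. Define

$$a_\ell=|A_\ell|,\qquad \bar a_\ell=\sum_{r=1}^{\ell}4^{r-\ell}a_r\le2K,\qquad f_\ell=\frac1{a_\ell}\sum_{i\in A_\ell}(2^{\ell-2}\Delta_i)^\alpha\le1 .$$

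Phase $\ell$ ends at round $t_\ell=m4^\ell\bar a_\ell\ge\sigma^2K$. By Equation (2), its rounds in $[\![T]\!]$ have total weight at most $(t_\ell/(\sigma^2K))^\beta\Psi_1$. Since $\beta\ge1$, the phase costs at most

$$\Big(\frac{m4^\ell\bar a_\ell}{\sigma^2K}\Big)^\beta\Psi_1\,2^{(2-\ell)\alpha}f_\ell\le C_\alpha(\log T)^\beta\,\Psi_1\,\frac{\bar a_\ell f_\ell}K .$$

It remains to show that $\sum_\ell\bar a_\ell f_\ell\lesssim K$. We have

$$\bar a_\ell f_\ell\le\tfrac43a_\ell f_\ell+\sum_{r=1}^{\ell}4^{r-\ell}(a_r-a_\ell).$$

Each arm contributes a geometric series to $\sum_\ell a_\ell f_\ell$, so this sum is at most $4K/3$. The remaining terms add up to at most $\sum_{d\ge1}4^{-d}\sum_r(a_r-a_{r+d})\le K\sum_{d\ge1}d4^{-d}\le K$. □

## Appendix C. Technical Lemmas

We use throughout that the mean of $s$ independent centered $\sigma^2$-subgaussian variables is at least $y>0$ with probability at most $e^{-sy^2/(2\sigma^2)}$. We also use two results from Lattimore and Szepesvári (2020).

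**Lemma 5** (their Lemma 9.3)**.** *Let $\widehat\mu_s$ be the mean of the first $s$ terms of a sequence of independent centered $1$-subgaussian variables. For $b>1$ and $y>0$,*

$$\mathbb P\Big(\exists s\ge1:\ \widehat\mu_s+\sqrt{4\log^+(b/s)/s}\le-y\Big)\le\frac{15}{by^2}.$$

**Lemma 6** (their Lemma 15.1 and Theorem 14.2)**.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $t$ rounds of an algorithm on two Gaussian instances with variance $\sigma^2$ and means $\mu_i$ and $\mu_i'$. Let $N_i(t)$ count the pulls of arm $i$. Then*

$$D_{\rm KL}(\mathbb P\|\mathbb P')=\sum_i\mathbb E_{\mathbb P}[N_i(t)]\frac{(\mu_i-\mu_i')^2}{2\sigma^2},$$

*and every event $E$ satisfies $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-D_{\rm KL}(\mathbb P\|\mathbb P'))$.*
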